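# Inferring Automata by Sharing State-Local Alphabet Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated alphabet abstraction makes automata learning applicable to systems with opaque inputs, but every concrete input still has to be classified by testing. Consider a Mealy machine with $n$ states, $g$ globally distinguishable kinds of input, and at most $a$ kinds per state, where $3\le a\le\min(n,g)$. Classifying one input takes up to order $g$ tests with a global abstraction, and up to order $an$ with state-local ones. We show that exploiting both kinds of structure together makes this cost logarithmic in $g$. Given the parameters, our randomized polynomial-time algorithm learns such a machine over $k$ inputs exactly with $O(a(n^2+ng+k\log_a g))$ expected membership and equivalence queries, if counterexamples have length $m\le 2^{O(a)}$. Longer counterexamples cost a further factor $O(\log m)$. We prove a matching lower bound for learners whose hypotheses have $n^{O(1)}$ states. For these learners and $k\ge4an$, we also determine what counterexamples are worth: with $e+\frac12$ equivalence queries per input, $e\in\mathbb N$, the optimal cost per input is $a+\min(an,g^{1/(e+1)})$, up to logarithmic factors and an overhead independent of $k$.

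## 1 Introduction

Active automata learning [1] builds a model of a system from tests, and the size of the input alphabet is one of its main cost factors. Howar, Steffen and Merten [13] showed that a learner can find out by itself which inputs are interchangeable. Isberner, Howar and Steffen [15] observed that a single state usually distinguishes far fewer inputs than the whole system does, and inferred one abstraction per state. Neither method looks inside an input symbol. A concrete letter is classified by sending it down a decision tree whose nodes are tests on the system.

Such a model is therefore not yet independent of the system. To use it offline, for instance in a model checker, all letters of interest must be classified. For a large alphabet, this is where most of the tests go.

Think of a web shop with $n$ pages and $k$ article numbers. The articles fall into $g$ hidden categories, and each page reacts in at most $a$ ways. A global tree may need $g-1$ tests per article. Local trees need at most $a-1$ tests, but they need them again on each of the $n$ pages. The first method ignores that each page is simple, and the second ignores that an article's behavior on a few pages tells much about its behavior on the others. The experiments in [15] compare the two methods and find a varying balance between membership and equivalence queries. They raise the question of what the best possible method costs.

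We answer this question for finite alphabets of opaque letters. Our algorithm keeps the local trees but *predicts* most of their test outcomes, using a weighted vote among a few letters that have been tested completely. For $3\le a\le\min(n,g)$, its expected number of queries is

$$O\big(an^2+ang+ak\log_a g\big),$$

provided that the counterexample length $m$ satisfies $\log m=O(a)$. Otherwise the bound grows by a factor $O(\log m)$. The three terms pay for the transition graph, the categories, and the individual letters. The cost per letter drops from $\min(g,an)$ to $a\log_a g$. For large $k$, the algorithm can thus ask far fewer queries than the transition table has entries. All three terms are necessary for learners whose hypotheses have $n^{O(1)}$ states.

The number of equivalence queries now grows with $k$, and we show that this is unavoidable. Table 1 gives the trade-off. With at most $k/2$ equivalence queries, nothing beats the better of the two known methods in cost per letter. Each further counterexample per letter takes a higher root of $g$.

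**Table 1.** Optimal number of queries per letter, apart from an overhead independent of $k$, for $k\ge 4an$ and hypotheses with $n^{O(1)}$ states (Theorem 5). $\tilde\Theta$ hides factors polynomial in $\log g$ and $\log m$.

| Expected equivalence queries | Queries per letter |
|---|---|
| at most $k/2$ | $\Theta(\min(an,g))$ |
| at most $(e+\frac12)k$ | $\tilde\Theta\big(a+\min(an,g^{1/(e+1)})\big)$ |
| unrestricted | $\Theta(a\log_a g)$, if $\log m=O(a)$ |

In several benchmarks of [15], almost every letter is a category of its own, so we also give two results that do not need a small $g$. The voting algorithm tolerates letters that only approximately follow their category. It therefore profits from *any* guard language of bounded VC dimension, without knowing that language or the encoding of the letters (Theorem 2 and Corollary 1). A second, linear predictor handles inputs made of hidden bits (Theorem 3).

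*Related work.* We take the abstraction trees from [13,15] and the binary search on counterexamples from Rivest and Schapire [20]. The standard bound for general Mealy machines is $O(kn^2+n\log m)$ [20,21]. The lower bounds of Balcázar et al. [5] and Kruger et al. [16] do not take alphabet abstractions into account. Learners for symbolic automata [3,11,14,18] can handle infinite alphabets, but they are given a guard theory and can inspect letters.

Predicting a Boolean matrix with few distinct columns was studied by Goldman, Rivest and Schapire [9]. For $t$ rows and $k$ columns of $g$ types, the polynomial-time algorithm of Goldman and Warmuth [10] makes $O(gt+k\sqrt{t\log g})$ mistakes without looking up entries. Our predictor uses look-ups to remove the dependence on $t$ from the cost per column. It combines four known ideas: weighted majority voting [17], the update rule for specialists [8], asking whenever a vote is close [7], and the random opening of facilities [19]. The linear predictor adapts the rank arguments of [4,6]. The second of our lower bound constructions is in the spirit of Angluin's approximate fingerprints [2].

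*Outline.* Section 2 fixes the model. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Modeling Systems with Large Alphabets

### 2.1 Mealy Machines and Their Abstractions

A *Mealy machine* $M=\langle Q,q_0,\Sigma,\Omega,\delta,\lambda\rangle$ has a transition function $\delta:Q\times\Sigma\to Q$ and an output function $\lambda:Q\times\Sigma\to\Omega$. For $w\in\Sigma^+$, we write $M(w)$ for the last output produced on $w$. The *transition table* has the entry $(\delta(q,x),\lambda(q,x))$ in row $q$ and column $x$.

**Definition 1.** For letters $x,y$, let $x\simeq_q y$ if $\delta(q,x)=\delta(q,y)$ and $\lambda(q,x)=\lambda(q,y)$. The classes of $\simeq_q$ are the *guards* of $q$. The classes of $\bigcap_q\simeq_q$ are the *global classes*. The family $\mathcal C(n,k,g,a)$ consists of the machines over a fixed alphabet of $k$ letters with at most $n$ states, at most $g$ global classes, and at most $a$ guards per state.

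Minimization increases none of these parameters, so we may take the target machine $M$ to be minimal. Its guards then form the optimal local abstractions of [15], and its global classes form the optimal abstraction of [13]. We write $t$ for an upper bound on the total number of guards. The choice $t=an$ is always valid. There are never more than $\min(k,a^n)$ global classes. We assume $n,k,g\ge2$, and $\log$ denotes the binary logarithm.

### 2.2 Queries and Their Cost

A *membership query* returns $M(w)$ for a chosen word $w$. An *equivalence query* submits a hypothesis $H$, which is an ordinary Mealy machine over all of $\Sigma$. The teacher answers *ok* if $H$ and $M$ are equivalent, and otherwise returns a word $c$ with $H(c)\ne M(c)$.

The teacher may choose $c$ adaptively, but must return a word of length at most $m$ whenever there is one. We assume $m\ge2n$, so such a word exists for every wrong hypothesis with at most $n$ states. Throughout,

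$$b=a+\lceil\log m\rceil .$$

A learner is given $\Sigma$ as a list of tokens, together with the bounds $n,g,a,t,m$. It may toss coins, and it must end with an equivalence query that is answered *ok*. Its *cost* is the expected number of queries of both kinds, for the worst target and teacher. In contrast to [15], the result has to be a stand-alone machine, so every test needed to classify a letter is counted.

## 3 The Learning Algorithm

The algorithm has two parts. The first discovers states and guards, much as in [15]. The second predicts which guard contains which letter.

### 3.1 Local Abstraction Trees Revisited

The learner maintains a set $U$ of access words, initially $\{\varepsilon\}$, and a set $D\subseteq\Sigma^+$ of suffixes, initially empty. The *row* of a word $w$ is $(M(wv))_{v\in D}$. The words in $U$ always have pairwise different rows.

**Definition 2.** A *probe* for $u\in U$ is a triple $p=(u,v,o)$ with $v\in\Sigma^*$ and $o\in\Omega$. Its value $X(p,x)$ on a letter $x$ is 1 if $M(uxv)=o$, and 0 otherwise. An *abstraction tree* $\mathcal T_u$ is a binary decision tree whose inner nodes are probes for $u$. Each leaf carries a *representative* letter, whose probe values lead to that leaf.

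Every $u\in U$ has such a tree, which starts as a single leaf with an arbitrary letter. For every representative $r$ in $\mathcal T_u$, the learner queries $M(ur)$ and the row of $ur$. If no word in $U$ has this row, $ur$ is added to $U$. This step, called *closing*, is repeated until it no longer applies.

### 3.2 Hypotheses from Predictions

The values $X(p,x)$ form a Boolean matrix with one column per letter. It gains a row whenever a probe is created, and its entries never change. Letters of the same global class have equal columns.

**Definition 3.** A *predictor* maintains a guess for every entry of $X$. It is notified of each new probe, and it may be told of a *mistake*, that is, of an entry that it currently guesses wrongly. After each notification it may *look up* entries, at one membership query each, and revise its guesses.

The hypothesis $H$ has state set $U$ and initial state $\varepsilon$. To define its transition from $u$ on $x$, we descend $\mathcal T_u$ according to the *guessed* values for $x$, reaching a representative $r$. The output is $M(ur)$, and the successor is the word in $U$ with the same row as $ur$. Building $H$ needs no further queries.

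### 3.3 Handling Counterexamples

Let $c=x_1\cdots x_l$ be a counterexample, and let $u_i$ be the state of $H$ after $i$ letters. Put

$$f(i)=M(u_ix_{i+1}\cdots x_l)\quad(0\le i<l),\qquad f(l)=H(c).$$

As $f(0)\ne f(l)$, binary search finds an $i$ with $f(i)\neq f(i+1)$. Write $u=u_i$, $x=x_{i+1}$ and $v=x_{i+2}\cdots x_l$. Let $r$ be the representative that $H$ used for $x$ in $u$. We query $M(urv)$, and we evaluate on $x$ all probes on the path to $r$ in $\mathcal T_u$. Then we apply the first of the following cases that holds.

1. *$M(urv)\ne f(i+1)$.* Here $v\ne\varepsilon$, since otherwise $f(i+1)=M(ur)$ by the definition of $H$. So $v$ separates $ur$ from $u_{i+1}$, the only word in $U$ with the same row. We add $v$ to $D$, and closing enlarges $U$.
2. *Some probe on the path was guessed wrongly for $x$.* We report one such entry to the predictor as a mistake.
3. *Otherwise* $x$ really reaches the leaf of $r$, and $M(uxv)\ne M(urv)$. We replace this leaf by the probe $(u,v,M(uxv))$ with leaves for $x$ and $r$, notify the predictor, and close.

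**Lemma 1.** *Every hypothesis has at most $n$ states, and at most $t$ probes are created. A run with $\mu$ mistakes uses at most $t+\mu$ equivalence queries. Apart from look-ups, it uses $O(t(n+b)+b\mu)$ queries in total.*

*Proof.* The words in $U$ have different rows, so they reach different states of $M$. Two representatives in $\mathcal T_u$ are separated by the probe at their lowest common ancestor, so they lie in different guards of the state reached by $u$. Hence each tree has at most $a$ leaves, and all trees together have at most $t$.

Cases 1 and 3 increase the total number of leaves, so they occur at most $t-1$ times. Case 2 occurs $\mu$ times. Each counterexample is processed with $O(b)$ queries. Finally, $|D|<n$, and at most $2t$ words need a row and an output, which takes $O(tn)$ queries. ∎

### 3.4 Prediction by Voting

If one letter from each global class were known in advance, these letters could vote on all the others. However, the classes must be found during learning, and the teacher decides in which order they show up. This causes two difficulties. A large class may stay undiscovered while all its members cause mistakes. Also, newly discovered classes may repeatedly outvote the correct one. We meet the first difficulty by selecting voters at random, and the second by letting surviving voters inherit the weight of refuted ones.

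The *voting predictor* has an integer threshold $B\ge2$, a damping factor $\beta\in\{0,\frac12\}$, and probabilities $\eta,\eta'$. It maintains a set of letters called *prototypes*, initially empty. All present and future entries of a prototype are looked up. An entry is *known* once it has been looked up or reported as a mistake.

Every letter $x$ assigns a weight $w_x(y)$ to each prototype $y$. This weight is 1 at the moment when $y$ becomes a prototype. Let $W_x=\sum_y w_x(y)$. On an entry $(p,x)$, prototype $y$ votes for the value $X(p,y)$ with weight $w_x(y)$. An unknown entry is *contested* if $W_x>0$ and each of the two values receives weight at least $W_x/B$.

As long as some entry is contested, the predictor looks it up. We call this an *inquiry*. Once no entry is contested, it guesses the true value for each known entry and the majority value for each other entry, or 0 if $W_x=0$.

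Inquiries and mistakes are called *events*. An event at $(p,x)$ is followed by two steps.

- **Update.** Multiply $w_x(y)$ by $\beta$ for every prototype $y$ with $X(p,y)\ne X(p,x)$. Unless all weights of $x$ are now zero, rescale them so that $W_x$ regains its former value.
- **Promotion.** Make $x$ a prototype with probability $\eta$ if the event was a mistake, and with probability $\eta'$ if it was an inquiry.

Each entry causes at most one event, so there are at most $kt$ events, and the learner always terminates. Each $W_x$ is an integer bounded by the number of prototypes. Written over a common denominator, the weights of $x$ therefore grow by $O(\log k)$ bits per step, and the running time is polynomial.

### 3.5 Correctness and Complexity

The learner stops only when its hypothesis is correct, so it remains to count queries. Let $\mu$, $\nu$ and $L$ be the final numbers of mistakes, inquiries and prototypes. The predictor makes at most $\nu+tL$ look-ups.

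For the analysis, fix a partition of $\Sigma$ into at most $\gamma$ *groups*. An event for $x$ is *early* if the group of $x$ contains no prototype yet, and *late* otherwise.

**Lemma 2.**

(a) *The expected numbers of early mistakes and early inquiries are at most $\gamma/\eta$ and $\gamma/\eta'$, respectively. Moreover, $\mathbb E L\le\eta\,\mathbb E\mu+\eta'\,\mathbb E\nu$.*

(b) *Let $\beta=0$, and let the groups be the global classes. If a letter has $i$ late inquiries and $j$ late mistakes, with $i+j>0$, then $B^j\exp(i/B)\le L$.*

(c) *Let $\beta=\frac12$ and $B=2$. If a letter has $j>0$ late events and differs from the first prototype of its group on $z$ probes, then $(4/3)^j\le2^zL$.*

*Proof.* (a) Each promotion coin is independent of everything before it, including the teacher's choices. The early events of a group end at its first successful coin. So the numbers of its early mistakes and early inquiries are dominated by geometric variables with means $1/\eta$ and $1/\eta'$. Summing the success probabilities of all coins gives the bound on $\mathbb EL$.

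For (b) and (c), let $x$ be the letter and $y$ the first prototype of its group. The weight $w_x(y)$ starts at 1, changes only at late events of $x$, and never exceeds $W_x\le L$.

(b) Here $y$ always votes correctly. An inquiry deletes weight at least $W_x/B$, so it multiplies $w_x(y)$ by at least $(1-1/B)^{-1}\ge\exp(1/B)$. At a mistake, the entry was not contested and the majority was wrong. The correct value thus had weight below $W_x/B$, and $w_x(y)$ grows by a factor above $B$.

(c) At every late event, at least half of the weight is wrong, so the rescaling factor is at least $4/3$. The weight of $y$ is halved at most $z$ times. ∎

The quantities in Lemma 2 depend on each other: events create prototypes, and more prototypes permit more events. The next lemma resolves this dependence.

**Lemma 3.** *Let $e\ge0$ and $1\le\kappa\le e+1$ be integers, and suppose that $\Lambda=B^{e+1}\ge128\,g(e+1)$. There is a predictor with $\mathbb E\mu\le(e+\kappa/4)k$ that makes $O(tg(e+1)/\kappa+kB\ln\Lambda)$ look-ups in expectation.*

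*Proof.* If $k<8g$, look up all entries. Otherwise let $R=kB\lceil\ln\Lambda\rceil$, and use the voting predictor with

$$\beta=0,\qquad\eta=\frac{8g}{\kappa k},\qquad\eta'=\frac gR .$$

In Lemma 2(b), if $j>e$, then $L/\Lambda\ge B^{j-e-1}\ge j-e$. So every letter has at most $e+L/\Lambda$ late mistakes. Since $\ln L\le\ln\Lambda+L/\Lambda$, it also has at most $B(\ln\Lambda+L/\Lambda)$ late inquiries. With $\zeta=\mathbb EL/\Lambda$, Lemma 2(a) yields

$$\mathbb E\mu\le\kappa k/8+k(e+\zeta),\qquad\mathbb E\nu\le(2+\zeta)R,$$

and hence

$$\mathbb EL\le3g+8ge/\kappa+9g\zeta\le 11g(e+1)/\kappa+\tfrac9{128}\,\mathbb EL .$$

As $L\le k$, the expectation is finite. It follows that $\mathbb EL\le12g(e+1)/\kappa$ and $\zeta<1/8$. Substituting these values proves both claims. ∎

**Theorem 1.** *The family $\mathcal C(n,k,g,a)$ can be learned in randomized polynomial time, with hypotheses of at most $n$ states, within either of the following bounds.*

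(i) *The cost is $O\big(t(n+g+b)+kb(1+\log_bg)\big)$.*

(ii) *For a given integer $0\le e\le\log g$, the expected number of equivalence queries is at most $t+(e+\frac14)k$, and the cost is*
$$O\big(t(n+b)+(e+1)(tg+kb)+k\,g^{1/(e+1)}\log g\big).$$

*Proof.* We combine Lemmas 1 and 3.

For (i), take $B=\lceil\sqrt b\rceil$ and $\kappa=e+1=\lceil2\log_B(256g)\rceil$. Then $B^{(e+1)/2}$ is at least $256g$ and also at least $(e+1)/2$, so $\Lambda\ge128g(e+1)$. The bound follows from $e+1=O(1+\log_bg)$ and $B\ln B=O(b)$.

For (ii), take $\kappa=1$ and $B=\lceil(128g(e+1))^{1/(e+1)}\rceil$. Then $B=O(g^{1/(e+1)})$ and $\ln\Lambda=O(\log g)$. ∎

### 3.6 Alphabets with Many Global Classes

One exceptional transition is enough to put a letter into a global class of its own. Damping makes the vote tolerate such exceptions.

**Theorem 2.** *There is a randomized polynomial-time learner with the following property. Suppose that changing at most $\Delta$ entries of the target's transition table leaves at most $g'$ different columns. Then, without knowing $g'$ or $\Delta$, the learner has cost*
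$$O\big(t(n+b+g'\log n)+b(k\log k+a\Delta)\big).$$

*Proof.* Use $\beta=\frac12$, $B=2$ and $\eta=\eta'=\min(1,b/t)$. Let $\Delta_x\le n$ be the number of changed entries in column $x$. Put two letters into the same group if their changed columns agree and they have the same value of $\lceil\log(1+\Delta_x)\rceil$. This gives $\gamma\le\min(k,g'(2+\log n))$ groups.

If $x$ and $y$ share a group, then $\Delta_y\le2\Delta_x$. So $x\simeq_qy$ for all but at most $3\Delta_x$ states, and $x$ and $y$ differ on at most $3a\Delta_x$ probes. By Lemma 2(c) and $L\le k$, there are $O(k\log k+a\Delta)$ late events. By Lemma 2(a), there are at most $2\gamma(1+t/b)$ early events in expectation.

Each event accounts for $O(b)$ queries, plus an expected $\eta t\le b$ look-ups for promotion. Lemma 1 completes the proof. ∎

Call $j$ guards *independent* if all $2^j$ patterns of membership in them are realized by letters. The largest such $j$ is the *dual VC dimension* of the guards. It is bounded whenever the guards come from a class of bounded VC dimension. An example is given by letters that encode a bounded number of reals, with guards built from boundedly many polynomial inequalities of bounded degree.

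**Corollary 1.** *Let $a$ and $d$ be constants. If the target's guards have dual VC dimension at most $d$, the learner of Theorem 2 has cost*
$$O\big(n^2+(k\log k+n\,k^{1-1/(d+1)})\log m\big).$$

*Proof.* Haussler's packing theorem [12] concerns set systems of VC dimension at most $d$ on $N$ points. It states that a subfamily whose pairwise symmetric differences have size at least $\epsilon N$ has $O_d(\epsilon^{-d})$ members.

Identify each letter with the set of guards containing it, and choose a maximal such subfamily for $\epsilon=k^{-1/(d+1)}$. Every letter behaves like some chosen letter in all but at most $\epsilon t$ states. So Theorem 2 applies with $g'=O(k^{d/(d+1)})$ and $\Delta\le\epsilon tk$, where $t=O(n)$. ∎

A different predictor exploits linear structure and needs few counterexamples.

**Theorem 3.** *Let $\rho\le\min(g,t)$ be the rank over $\mathbb F_2$ of the incidence matrix of guards and letters. A deterministic polynomial-time learner has cost $O(t(n+b+\rho)+k\rho)$ and asks at most $2t$ equivalence queries.*

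*Proof.* The letters on which a probe has value 1 form a disjoint union of guards. Hence $X$ has rank at most $\rho$.

The predictor keeps a set $I$ of probes and a set $J$ of letters, both initially empty, such that $X(I,J)$ is invertible. It looks up all entries in these rows and columns. For the entry $(p,x)$, it guesses $X(p,J)\,X(I,J)^{-1}X(I,x)$.

At a mistake, the Schur complement of $X(I,J)$ in $X(I\cup\{p\},J\cup\{x\})$ is nonzero, so $p$ and $x$ can be added to $I$ and $J$. There are therefore at most $\rho$ mistakes and $\rho(k+t)$ look-ups. Now apply Lemma 1. ∎

Suppose, in the spirit of the bit-vector examples in [15], that each state tests one of $\log k$ hidden bits of the input. Then $\rho\le1+\log k$, so a letter costs $O(\log k)$ queries instead of one query per state.

### 3.7 An Example of the Vote

Let $B=3$ and $\beta=0$, and let a letter $x$ give weight 1 to each of four prototypes, one of which belongs to its class.

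Suppose that their columns are $000,100,110,111$, as for threshold guards. Only the second probe is contested. After that inquiry, two prototypes of weight 2 remain, and one more inquiry decides between them. The predictor has carried out a binary search without knowing any order on the letters.

Now suppose that the columns are $1000,0100,0010,0001$, as for a menu. No probe is contested, so the predictor guesses $0000$, which matches no prototype. The first mistake moves all weight to the correct prototype. Here a single counterexample replaces a linear search.

## 4 Lower Bounds

We use two families of machines with outputs 0 and 1. Both have a letter $0$ and *secret letters* $1,\dots,h$, where $h\le k-1$. All further letters behave like $0$ and are identified with it. Transitions that we do not mention lead to a sink, and outputs that we do not mention are 0.

### 4.1 Secrets and Trials

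A machine in either family is described by $K$ *secrets*, and the target is drawn uniformly from the family. Let $T$ be the expected number of all queries, and $E$ the expected number of equivalence queries.

The teacher regards each secret as *closed* until it *opens* it. It answers queries by performing *trials*. A trial is a yes/no question about one or two secrets, at least one of them closed. A secret is opened as soon as it has taken part in one positive trial or in $\ell$ negative trials. The teacher may also open a secret as a *gift*.

The *record* consists of the outcomes of all trials and the values of all open secrets. The actions of our teachers depend only on the queries and the record. Given the learner's coins and the record, the target is therefore uniform among the machines consistent with the record.

Our teachers answer *ok* only if all secrets are open. Once all are open, they answer wrong hypotheses with a shortest counterexample.

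**Lemma 4.** *Suppose that each query causes at most one negative trial. Suppose also that, given the learner's coins and the record so far, each trial is positive with probability at most $\min(\frac12,\frac1\ell)$. If $G$ is the expected number of gifts, then $K\le G+6T/\ell$.*

*Proof.* We may assume $T<\infty$. Let $N_+\le K$ and $N_-\le T$ be the expected numbers of positive and negative trials. From $N_+\le(N_++N_-)/2$ we get $N_+\le T$. Hence $N_+\le(N_++N_-)/\ell\le2T/\ell$. All secrets are open at the end, so $K\le G+2N_++2N_-/\ell$. ∎

### 4.2 Hidden Entry Points

Let $3\le a\le n$ and $n\ge9$, and put $\omega=\min(a-2,\lfloor n/2\rfloor-1)\ge a/3$. Apart from the sink, the machine has states $q_i$ for $0\le i<\lfloor n/2\rfloor$ and $z_j$ for $0\le j<\omega$. It starts in $q_0$. The letter $0$ leads from $q_i$ to $q_{i+1}$ and from $z_j$ to $z_{j-1}$, where these exist. In $z_0$, every secret letter outputs 1.

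Let $r\ge1$ and $s\ge2$ satisfy $r\lceil s/\omega\rceil\le n/2$. Choose sets $A_1,\dots,A_r$ of $s$ pairs $(i,j)$ each, such that different sets use different values of $i$. Every secret letter $x$ has one secret pair in each set. If $(i,j)$ is a secret pair of $x$, then $x$ leads from $q_i$ to $z_j$.

There are $K=hr$ secrets, at most $n$ states, at most $\omega+2\le a$ guards per state, and at most $1+\min(h,s^r)$ global classes. The words with output 1 are exactly the words $0^ix0^jx'$ in which $x,x'$ are secret letters and $(i,j)$ is a secret pair of $x$.

**Lemma 5.** *For this family there is a teacher that forces $hr\le E+12T/s$, whatever the size of the hypotheses.*

*Proof.* Let $\ell=\lceil s/2\rceil$. A trial asks whether a closed secret equals a given pair. A closed secret is uniform on at least $\lfloor s/2\rfloor+1\ge\max(2,\ell)$ pairs, as Lemma 4 requires. A membership query needs at most one trial.

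On an equivalence query $H$, the teacher takes the first closed secret, say that of $x$ in $A_l$. It considers the words $0^ix0^jx$ with $(i,j)\in A_l$, all of which have length at most $n$.

If $H$ outputs 1 on none of them, the teacher opens the secret as a gift and returns the word belonging to the secret pair. Otherwise it performs the trial for the first word on which $H$ outputs 1. A negative trial makes that word a counterexample. After a positive trial, the teacher moves on to the next closed secret.

Thus $G\le E$, and Lemma 4 applies. ∎

### 4.3 Secrets That Counterexamples Do Not Reveal

In the first family, a counterexample can give away a secret. We now prevent this for hypotheses with at most $n^c$ states, where $c\ge1$ is a fixed integer. The machine will compare two fingerprints of a secret. Equal fingerprint functions always agree, while different ones rarely do. A small hypothesis cannot tell these two cases apart.

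Let $d=c+1$ and $\sigma=3^d$. For large $n$, the prime number theorem for arithmetic progressions provides a prime $p\equiv2\pmod3$ with $\frac{n-1}{2(2d+3)}\le p\le\frac{n-1}{2d+3}$. We take $n$ large enough that $p^d>n^c$ and $p\ge4\sigma$.

Cubing permutes $\mathbb F_p$. For $v=(c_1,\dots,c_d)\in\mathbb F_p^d$, define the permutation polynomial

$$P_v(Z)=(\cdots((Z+c_1)^3+c_2)^3\cdots+c_d)^3 .$$

Different $v$ give different polynomials of degree $\sigma$. Indeed, the coefficient of $Z^{\sigma-1}$ is $\sigma c_1$, which determines $c_1$. The remaining coordinates follow by induction from $P_v(Z-c_1)=P_{(c_2,\dots,c_d)}(Z^3)$.

Let $4\sigma\le s\le p$ and $1\le r\le p/16$. Choose $\lfloor p/s\rfloor$ disjoint *blocks* of size $s$ in $\mathbb F_p$. From their union choose a set $A$ of $r$ elements, at most $s/4$ from each block. This is possible because $\lfloor p/s\rfloor\lfloor s/4\rfloor\ge p/16$. Each secret letter $x$ has an injection $\pi_x:A\to\mathbb F_p$ that maps every element into its own block. The $K=hr$ values $\pi_x(i)$ are the secrets.

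Apart from the sink, the states are the pairs $(j,y)$ with $0\le j\le2d+2$ and $y\in\mathbb F_p$. The initial state is $(0,0)$. The letter $0$ leads from $(j,y)$ to $(j,y+1)$. A secret letter $x$ acts in $(j,y)$ as follows, where an undefined value means the sink.

| Layer | Effect of $x$ |
|---|---|
| $j=0$ | go to $(1,\pi_x(y))$ |
| $1\le j\le d$ | go to $(j+1,y^3)$ |
| $d<j\le2d$ | go to $(j+1,\sqrt[3]y)$ |
| $j=2d+1$ | go to $(2d+2,\pi_x^{-1}(y))$ |
| $j=2d+2$ | output 1 if $y=0$, and go to the sink |

There are at most $n$ states, at most $1+\min(h,s)$ guards per state, and at most $1+\min(h,s^r)$ global classes.

Only words $0^{c_0}x_00^{c_1}x_1\cdots0^{c_{2d+2}}x_{2d+2}$ with secret letters $x_j$ can have output 1. Read the exponents modulo $p$, and put

$$i=c_0,\qquad i'=-c_{2d+2},\qquad v=(c_1,\dots,c_d),\qquad v'=(-c_{2d+1},\dots,-c_{d+2}).$$

Following the first half of the run forwards and the second half backwards shows that the output is 1 if and only if $i,i'\in A$ and

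$$P_v\big(\pi_{x_0}(i)\big)+c_{d+1}=P_{v'}\big(\pi_{x_{2d+1}}(i')\big).\tag{1}$$

We call (1) *trivial* if both sides are the same polynomial in the same secret.

**Lemma 6.** *For this family there is a teacher that forces $T\ge hrs/(48\sigma)$ on every learner whose hypotheses have at most $n^c$ states.*

*Proof.* Let $\ell=\lfloor s/(4\sigma)\rfloor\ge s/(8\sigma)$. The trials are the nontrivial equations (1) that involve a closed secret. A membership query needs at most one trial.

Consider a trial and a closed secret in it, and condition also on all other secrets. Any nontrivial equation involving this secret then holds for at most $\sigma$ of its values. If the secret occurs on both sides, this is the degree bound. If it occurs on one side only, there is just one solution.

Of the $s$ values in the secret's block, injectivity excludes at most $s/4$, and earlier negative trials exclude at most $\ell\sigma\le s/4$. The secret is uniform on the remaining values. So the trial is positive with probability at most $2\sigma/s\le1/(2\ell)$.

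On an equivalence query $H$, the teacher takes the first closed secret $\pi_x(i)$. For $v=(c_1,\dots,c_d)$, with exponents taken in $\{0,\dots,p-1\}$, put

$$\mathrm{in}(v)=0^ix\,0^{c_1}x\cdots0^{c_d}x,\qquad\mathrm{out}(v)=x\,0^{-c_d}x\cdots0^{-c_1}x\,0^{-i}x .$$

The word $\mathrm{in}(v)\,\mathrm{out}(v')$ has length at most $n$, and its equation is $P_v(\pi_x(i))=P_{v'}(\pi_x(i))$.

Since $p^d>n^c$, there are $v\ne v'$ such that $\mathrm{in}(v)$ and $\mathrm{in}(v')$ reach the same state of $H$. So $H$ gives the same output on $\mathrm{in}(v')\,\mathrm{out}(v')$ and on $\mathrm{in}(v)\,\mathrm{out}(v')$.

If this output is not 1, the first word is a counterexample for every machine in the family, and the teacher returns it. Otherwise it performs the trial for the second word, whose equation is nontrivial. A negative trial makes that word a counterexample. After a positive trial, the teacher moves on to the next closed secret.

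There are no gifts, so Lemma 4 gives $T\ge K\ell/6$. ∎

### 4.4 Optimality

For the rest of this section, fix $c$, let $n$ be sufficiently large in terms of $c$, and assume

$$3\le a\le\min(n,g),\qquad g\le\min(k,a^n).$$

We consider learners for $\mathcal C(n,k,g,a)$ whose hypotheses have at most $n^c$ states. Their running time is unrestricted. Implied constants may depend on $c$.

**Theorem 4.** *Every such learner has cost $\Omega\big(a(n^2+ng+k\log_ag)\big)$. If its expected number of equivalence queries is at most $(e+\frac12)k$ for an integer $e\ge0$, then its cost is also*
$$\Omega\Big(k\cdot\min\Big(g^{1/(e+1)},\frac{an}{e+1}\Big)\Big).$$

*Proof.* The cost is at least the average $T$ over any family contained in $\mathcal C(n,k,g,a)$. Put $r_0=\lfloor\log_ag\rfloor$, so that $1\le r_0\le n$. For $1\le r\le r_0$, we have $(a-1)^r+1\le a^r\le g$.

*The term $an^2$.* Apply Lemma 6 with $h=a-1$, $s=p$ and $r=\lfloor p/16\rfloor$.

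*The other two terms, for $a>4\sigma$.* Apply Lemma 6 with $s=\min(a-1,p)=\Omega(a)$. The choice $h=g-1$, $r=\lfloor p/16\rfloor$ gives $\Omega(ang)$. The choice $h=k-1$, $r=\min(r_0,\lfloor p/16\rfloor)$ gives $\Omega(ak\log_ag)$.

*The other two terms, for $a\le4\sigma$.* Lemma 5 with $s=2$ gives $hr\le7T$. Use it with $h=g-1$, $r=\lfloor n/4\rfloor$, and with $h=k-1$, $r=\min(r_0,\lfloor n/4\rfloor)$. As $a$ is bounded, this gives the same two terms.

In each case, the machines have at most $a$ guards per state and at most $g$ global classes.

*The second claim.* Let $r=e+1$ and $S=\min(g^{1/r},an/r)$. If $S<48$ or $r>n/4$, then $S=O(a)$, and the first claim suffices.

Otherwise, apply Lemma 5 with $h=k-1$ and $s=\lfloor S/24\rfloor\ge2$. This is admissible because $r\lceil s/\omega\rceil\le r+3rs/a\le n/2$ and $s^r+1\le g$. From $k\ge g\ge48^r$ we get $r\le k/4$. Therefore

$$12T/s\ge(k-1)r-(r-\tfrac12)k\ge k/4,$$

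and $T=\Omega(kS)$. ∎

**Theorem 5.** *Under the assumptions above, the following hold, and polynomial-time learners attain the upper bounds.*

(i) *If $\log m=O(a)$, the optimal cost is*
$$\Theta\big(a(n^2+ng+k\log_ag)\big).$$
*For arbitrary $m$, this expression is correct up to a factor $O(\log m)$.*

(ii) *Let $k\ge4an$, and let $e\ge0$ be an integer. With at most $(e+\frac12)k$ expected equivalence queries, the optimal cost is*
$$an(n+g)+k\big(a+\min(an,g^{1/(e+1)})\big)$$
*up to factors polynomial in $\log g$ and $\log m$. For $e=0$, it is correct up to a constant factor and an additive $O(an\log m)$.*

*Proof.* Put $t=an$. Part (i) follows from Theorems 1(i) and 4, since $a\le b$ and $\log_ag\ge1$.

For (ii), note that $t\le k/4$. The learner of Theorem 3 therefore respects every budget, and its cost is $O(an(n+g+\log m)+k\min(an,g))$. The learner of Theorem 1(ii), run with parameter $\min(e,\lfloor\log g\rfloor)$, also respects the budget. The better of the two gives the upper bound.

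Theorem 4 gives the lower bound. Its factor $e+1$ is $O(\log g)$ unless $e>\log g$, and in that case $g^{1/(e+1)}\le2<a$. ∎

Since $m\ge2n$, the condition $\log m=O(a)$ in part (i) requires $a=\Omega(\log n)$. For smaller $a$, a gap of at most $O(\log m)$ remains.

## 5 Conclusions

Global and state-local alphabet abstraction can be combined so that a letter costs much less than with either one. The local trees supply a small, stable set of tests, and the global classes make the outcomes of these tests predictable. For finite alphabets of opaque letters and hypotheses with $n^{O(1)}$ states, we have determined the resulting query complexity and, for $k\ge4an$, its dependence on the number of counterexamples per letter. The bounds are tight up to logarithmic factors, and up to constants in the cases stated in Theorem 5.

Our results count queries, and we have not evaluated the algorithms experimentally. Where counterexamples are expensive, the linear predictor or a small $e$ is the natural choice. It remains open whether a deterministic polynomial-time learner can match Theorem 1, and whether the factor $\log m$ can be removed for constant $a$.
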